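# HIDDEN FRAILTY IN MARKOV OBSERVATION PROCESSES WITH GAP-TIME DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** While dependence of the next visit on the previous gap time is naturally read as a trace of unmeasured health, we show that this reading conflicts with the Markov assumption used for off-policy evaluation with irregular visits. We multiply the intensity of a modulated renewal process by a latent, time-varying frailty that has an unspecified law and may respond to treatment. Under positivity and integrability conditions, if the observed states, gap times and actions form a Markov chain, then past gaps carry no further information about the future frailty. Moreover, the frailty is almost everywhere either zero or a fixed function of the current state and treatment. For doubly stochastic Poisson processes, we prove without any moment, stationarity or path condition on the intensity that Markov gaps of any finite order must be independent. This extends Kingman's characterization of the renewal case. Two constructions show that the conclusion can fail under a singular directing measure, even with an analytic transition density, and under a dead time after each visit.

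*Key words and phrases:* Doubly stochastic Poisson process, Frailty, Modulated renewal process, Policy evaluation, Wold process.

## 1. Introduction

In electronic health records, the time between two visits often predicts the time to the next one. There are two classical explanations. The previous gap may itself change the visit intensity, or both gaps may respond to an unobserved condition of the patient, called a frailty. Separating the two is the problem of true versus apparent contagion (Bates and Neyman, 1952; Heckman and Borjas, 1980). The distinction matters for inverse-intensity weighting (Lin et al., 2004), which can correct for the first mechanism but is generally biased when a frailty drives both visits and outcomes.

Chen et al. (2026) recently extended the semi-Markov decision process (SMDP) by letting the previous gap affect the next gap and the next state. They assume that states, gaps and actions form a Markov chain, and estimate an integrated reward by inverse-intensity weighting. Part of their motivation is to use information contained in the visit times, and they remark that a frailty can destroy the Markov property. This raises a question that, to our knowledge, has not been studied. *Which frailties preserve the Markov property, and can one of them generate the gap dependence that distinguishes this framework from the SMDP?*

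In this paper, we answer the question in three steps. First, we characterize the compatible frailties in a model with states, treatments and a general baseline intensity. Apart from switching visits off, such a frailty is a function of the current state and treatment. It cannot create dependence on the previous gap. Hence, for a positive frailty, an assumption about the observed law rules out any unrecorded influence on the visit intensity beyond the current state.

Second, we remove all regularity conditions on the frailty in the doubly stochastic Poisson model of Cox (1955). Kingman (1964) determined which of these processes have independent gaps. We show that allowing Markov gaps (Wold, 1948), of any finite order, produces no further examples.

Finally, we show where these conclusions stop. We construct a Cox process with dependent Markov gaps and a positive analytic transition density, whose directing measure has no density. We also construct a zero–one frailty that generates dependent Markov gaps when each visit is followed by a dead time.

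## 2. Framework

### 2.1 Observation process

Let $0=T_0<T_1<\cdots$ be the visit times and let $X_k=T_k-T_{k-1}$. At $T_k$, a state $S_k$ in a Borel set $\mathbb S\subset\mathbb R^d$ is recorded, and an action $A_k$ is chosen from a finite set $\mathbb A$. Write $Z_k=(S_k,X_k,A_k)$ and $H_k=(Z_0,\ldots,Z_k)$, where $X_0$ is an initial gap.

Let $U$, valued in a standard Borel space, collect the latent characteristics of the patient. Its joint law with $(S_0,X_0)$ is arbitrary. A treatment path $\bar a$ is a left-continuous $\mathbb A$-valued step function with finitely many jumps. For each such path, the patient has a state $S(t)=S(t;U,\bar a)$ and a locally integrable frailty $\xi(t)=\xi(t;U,\bar a)\ge0$. These maps are jointly Borel and depend on $\bar a$ only through its restriction to $(0,t]$.

Given $U$ and $H_k$, treatment $A_k$ remains in force until the next visit, and $X_{k+1}$ has hazard

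$$
\xi(T_k+x)\,\lambda(x;Z_k),\qquad x>0. \tag{2.1}
$$

We assume that all gaps are finite, and set $S_{k+1}=S(T_{k+1})$. Given $U$ and everything recorded so far, $A_k$ is drawn from a behavior policy $b(\cdot\mid S_k,X_k)$.

In (2.1), a direct effect of the previous gap enters through $\lambda$, whereas an apparent effect would arise through $\xi$. Visits may be outcome-dependent, because $\xi(t)$ may depend on $S(t)$ and on $U$.

### 2.2 Assumptions

Assumptions (A1)–(A2) of Chen et al. (2026) imply the following property of the observed data.

**(M)** There is a kernel $\mathcal P$ such that, for every $k\ge1$, the law of $(X_{k+1},S_{k+1})$ given $H_k$ is $\mathcal P(\cdot\mid Z_k)$.

The transitions are those of an SMDP if $\mathcal P$ can be chosen free of $X_k$. We study (M) under two conditions.

**(B1)** The functions $b$ and $\lambda$ are strictly positive. For each $\tau<\infty$, the function $\lambda(x;s,x',a)$ is bounded on $\{x\le\tau,\ x'\le\tau\}$.

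**(B2)** Either $\xi$ is bounded by a constant, or $\inf\lambda>0$ and $\xi(t;U,\bar a)\le\xi^*(t;U)$ for all $\bar a$, where $E\int_0^\tau\xi^*(t;U)^3dt<\infty$ for every $\tau$.

Condition (B1) makes arbitrarily short gaps possible. For bounded frailty, the baseline may tend to zero at the origin at any rate. The latent processes need not be Markov, stationary or continuous.

### 2.3 Comparisons with existing frameworks

The main structural restriction in (2.1) is that the frailty evolves in calendar time. A visit that leaves the treatment unchanged resets the arguments of $\lambda$, but does not alter $S(\cdot)$ or $\xi(\cdot)$. This excludes frailties redrawn independently at each visit, which can preserve (M) trivially.

Identification results for mixed proportional hazards models (Elbers and Ridder, 1982; Honoré, 1993) concern frailties that are constant within a spell. We borrow from that literature the idea of examining very short durations.

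The closest earlier result is due to Kingman (1964); see also Grandell (1976) and Du and Honnappa (2024). A renewal process is a Cox process exactly when its gap distribution has Laplace transform $1/(1+\psi)$, where $\psi$ is the Laplace exponent of a subordinator. Independence of the gaps is assumed there, whereas we derive it.

A different literature imposes the Markov property on the number of events; see Macheras and Tzaninis (2014). That property does not separate contagion from frailty, since the Pólya process has both representations.

## 3. Frailty under the Markov assumption

### 3.1 Reformulation

Define the *prognosis* at visit $k$ as the random measure $\Xi_k$ on $(0,\infty)\times\mathbb S$ given by

$$
\int f\,d\Xi_k=\int_0^\infty f\{x,S(T_k+x)\}\,\xi(T_k+x)\,dx,
$$

where treatment $A_k$ is continued indefinitely. It describes the future frailty, together with the future state whenever visits are possible. Let $E^{(k)}$ denote expectation when all actions after visit $k$ are set to $A_k$. The next lemma is a product form of inverse-intensity weighting, analogous to the Poisson generating functional.

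**Lemma 1.** *Assume (B1). Let $f\ge0$ be bounded and Borel, with $f(x,s)=0$ for all large $x$. Then*

$$
E^{(k)}\left[\prod_{j>k}\left\{1-\frac{f(T_j-T_k,S_j)}{\lambda(X_j;Z_{j-1})}\right\}\,\middle|\,U,H_k\right]=\exp\left(-\int f\,d\Xi_k\right).
$$

*The conditional mean of the absolute value of the product is at most $\exp(\int f\,d\Xi_k)$.*

By Lemma 1, property (M) makes the conditional law of the prognosis a function of $(S_k,X_k,A_k)$. Our first theorem shows that $X_k$ must drop out. All proofs are given in the Supplementary Material.

**Theorem 1.** *Under (2.1), (B1) and (B2), property (M) is equivalent to the following.*

**(P)** *There is a kernel $\mathcal K$ such that, for every $k\ge1$, the law of $\Xi_k$ given $H_k$ is $\mathcal K(\cdot\mid S_k,A_k)$.*

*When these properties hold, so do the following two statements.*

*(i) For $z=(s,x',a)$, the transition kernel can be taken to be*

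$$
\mathcal P(dx,ds'\mid z)=\int\lambda(x;z)\exp\left\{-\int_0^x\lambda(y;z)\,\Xi(dy,\mathbb S)\right\}\Xi(dx,ds')\,\mathcal K(d\Xi\mid s,a). \tag{3.1}
$$

*In particular, if $\lambda$ does not depend on the previous gap, then the transitions for $k\ge1$ are those of an SMDP.*

*(ii) There is a nonrandom function $g>0$ such that, almost surely, for every $k\ge1$,*

$$
\xi(T_k)=g(S_k,A_{k-1}),\qquad \xi(t)\in\big\{0,\ g(S(t),A_{k-1})\big\}\ \text{ for a.e. }t\in(T_{k-1},T_k].
$$

The previous gap $x'$ enters (3.1) only through $\lambda$. Thus, under (M), any predictive value it has for the next gap or state comes from its direct effect on the visit intensity.

A heuristic explains (ii). Take $\lambda\equiv1$, one state, one action and a bounded, continuous, stationary frailty. Just after $n$ nearly simultaneous visits, the observed hazard is about $E\xi^{n+1}/E\xi^n$. A chain that remembers one gap cannot distinguish $n=2$ from $n=3$. This forces equality in the Cauchy–Schwarz inequality $(E\xi^3)^2\le E\xi^2\,E\xi^4$.

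### 3.2 Policy evaluation

Let $R(t)=R(t;U,\bar a)$ be any bounded reward process with the same measurability properties as $S(t)$. For a policy $\pi(a\mid s,x)$ and $0<\gamma<1$, the integrated value is $V_{\mathcal I}^\pi=E^\pi\int_0^\infty\gamma^tR(t)\,dt$.

**Corollary 1.** *Assume (2.1), (B1), (B2) and (M), and suppose that $T_k\to\infty$ under $\pi$. Then*

$$
E^\pi\sum_{k\ge1}\frac{\gamma^{T_k}R(T_k)}{g(S_k,A_{k-1})\,\lambda(X_k;Z_{k-1})}
=E^\pi\int_0^\infty\gamma^tR(t)\,I\{\xi(t)>0\}\,dt .
$$

*If $\xi>0$, both sides equal $V_{\mathcal I}^\pi$.*

The weights involve only recorded variables, although the reward may depend on $U$ arbitrarily. When $\xi>0$ and $g$ is free of the state, the denominator is the observable hazard of $X_k$ given $Z_{k-1}$. In general, it need not equal the hazard conditional on the next state that Chen et al. (2026) use.

### 3.3 Doubly stochastic Poisson model

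Now take one state, one action and $\lambda\equiv1$. Replace $\xi(t)dt$ by a random measure $\Lambda$ on $(0,\infty)$ that is almost surely nonatomic, finite on bounded sets and of infinite total mass. Given $\Lambda$, the visits form a Poisson process with mean measure $\Lambda$.

**Theorem 2.** *Suppose that, for some $m\ge1$ and all $k\ge m+1$, the law of $X_{k+1}$ given $X_1,\ldots,X_k$ is $\mathcal P_m(\cdot\mid X_{k-m+1},\ldots,X_k)$. Assume that either*

*(a) $\Lambda$ is almost surely absolutely continuous, or*

*(b) the kernel $\mathcal P_m$ has a weakly continuous extension to $[0,\infty)^m$.*

*Then $X_2,X_3,\ldots$ are independent and identically distributed, and are independent of $X_1$.*

Case (a) imposes no moment condition, so the heuristic above is unavailable and the proof uses a martingale argument. Case (b) allows singular directing measures. It applies to the hazard $\lambda_0(x)\exp(0.5X_k)$ simulated by Chen et al. (2026). It also applies to the autoregressive duration models $X_{k+1}=(\alpha_0+\sum_{i=1}^m\alpha_iX_{k+1-i})\varepsilon_{k+1}$ of Engle and Russell (1998). Whenever their gaps are dependent, these models are not Cox processes for any directing measure.

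## 4. Counterexamples

Assumption (A2) of Chen et al. (2026) requires absolutely continuous gap distributions. One might expect this to replace (a) and (b) in Theorem 2. One might also expect positivity of $\lambda$ to be dispensable in Theorem 1. Both expectations are false.

**Theorem 3.** *In each of the following settings, the gaps can form a stationary Markov chain that has a transition density and a finite exponential moment, and is not independent.*

*(a) The visits form a Cox process as in Section 3.3. The transition density can be taken positive and real-analytic on $(0,\infty)^2$.*

*(b) The visits follow (2.1) with one state, one action, $\lambda(x)=I(x>1)$ and $\xi(t)\in\{0,1\}$.*

Both constructions use a hidden two-state Markov additive process (Çinlar, 1972), and the second is a quasi-Markov chain in the sense of Kingman (1972). We arrange for the matrix of gap densities between hidden states to have rank one at every gap length. The last gap is then sufficient for the hidden state.

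Construction (a) is guided by the fact that sums with slowly varying tails behave like their largest term (Darling, 1952). By Theorem 2, its directing measure is not almost surely absolutely continuous, and its transition law has no limit as the previous gap tends to zero. By rescaling time, the dead time in (b) can be made arbitrarily short.

## 5. Discussion

In this paper, we have shown that the Markov assumption has strong consequences for the latent causes of visits. Under (B1) and (B2), one cannot both assume (M) and regard the previous gap as a proxy for a calendar-time frailty. If the gap is such a proxy, then (M) fails. Checking whether older visits improve prediction is therefore also a check on the weights used in policy evaluation.

The results concern exact laws. We have not bounded the effect of a frailty when (M) holds only approximately, and we have not studied estimation of $g$. We do not know whether (B2) can be removed from Theorem 1. A classification of the examples of the type in Theorem 3(a) also remains open.

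## Supplementary Material

### S1. Preliminaries and proof of Lemma 1

We use two standard facts.

**(F1)** Fix $c>0$, and consider measures $\mu$ that are finite on bounded time intervals. A finite signed measure on the space of such $\mu$ is determined by its integrals of $\exp(-\int f\,d\mu)$, where $f$ ranges over a countable family of simple functions with $0\le f\le c$ and bounded time support. This holds because finite-dimensional Laplace transforms are analytic on the open orthant.

**(F2)** Let $V_k$ and $W_k$ take values in standard Borel spaces, with $W_k$ measurable for a $\sigma$-field $\mathcal H_k$. Suppose that $E\{\phi(V_k)\mid\mathcal H_k\}=r_\phi(W_k)$ for all $k$ and all $\phi$ in a countable determining family. Then one kernel, evaluated at $W_k$, gives the law of $V_k$ given $\mathcal H_k$ for all $k$. It is the conditional law of $V_K$ given $W_K$, for an independent index $K$ with full support.

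*Proof of Lemma 1.* Given $(U,H_k)$, the paths $S(\cdot)$ and $\xi(\cdot)$ are deterministic. By (B1), the visit intensity on a bounded interval is at most a constant times $\xi$, so there is no explosion. Put $\lambda_j=\lambda(X_j;Z_{j-1})$. For Borel $G\ge0$ and $i\ge k$, the compensation formula gives

$$
E^{(k)}\Big\{\sum_{j>i}G(T_j)/\lambda_j\ \Big|\ U,H_i\Big\}=\int_{T_i}^\infty G(t)\xi(t)\,dt .
$$

Apply this repeatedly, starting from the last factor. The sum of $\prod_{l=1}^n f(T_{j_l}-T_k,S_{j_l})/\lambda_{j_l}$ over $k<j_1<\cdots<j_n$ then has conditional mean $(\int f\,d\Xi_k)^n/n!$. Expanding the product proves both assertions. ∎

### S2. Proofs of Theorem 1 and Corollary 1

If (P) holds, integrating (2.1) over the prognosis gives (3.1), and hence (M). It remains to derive (P) and (ii) from (M).

Suppose that some actions are set by another rule that uses only the record. Since $b>0$, the new law of $(U,H_n)$ has an $H_n$-measurable density with respect to the old one. Thus the law of $U$ given $H_n$ is unchanged, and (M) continues to hold with the same kernel.

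**Step 1: the prognosis depends on the record only through $Z_k$.** Let $c=\inf\lambda$ if this is positive, and let $c=1$ otherwise. For $0\le f\le c$, the product in Lemma 1 is integrable. In the first case it lies in $[0,1]$, and in the second case $\xi$ is bounded.

By (M), its $E^{(k)}$-conditional mean given $H_k$ is a function of $Z_k$ that does not depend on $k$. Lemma 1, (F1) and (F2) therefore give a kernel $\mathcal K_1$ such that $\Xi_k$ has conditional law $\mathcal K_1(\cdot\mid Z_k)$ for all $k\ge1$.

**Step 2: inserting visits.** Fix an action $a$ and a Borel function $\Phi$ of the prognosis with values in $[0,1]$. Define

$$
r(s,x)=\int\Phi\,d\mathcal K_1(\cdot\mid s,x,a),\qquad r_\epsilon(s)=\epsilon^{-1}\int_0^\epsilon r(s,x)\,dx .
$$

Fix $k\ge1$, condition on $H_{k-1}$, and measure time from $T_{k-1}$. Let $S(t)$ and $\xi(t)$ be the paths under continued treatment $A_{k-1}$. Let $Y(t)$ be $\Phi$ evaluated at the prognosis that results from continuing $A_{k-1}$ until $t$ and using $a$ afterwards. Then

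$$
E^{(k-1)}\{Y(T_j)\mid H_j\}=r(S_j,X_j),\qquad j\ge k. \tag{S.1}
$$

Indeed, $Y(T_j)=\Phi(\Xi_j)$ when the actions at visits $k,\ldots,j-1$ equal $A_{k-1}$ and $A_j=a$. Moreover, under $b$ and given $(H_{j-1},X_j,S_j)$, the action $A_j$ is independent of $U$ and equals $a$ with positive probability.

Let $n\in\{1,2\}$ and $0<x_1<\cdots<x_n<t$. Under continued treatment and given $U$, the next $n+1$ visit times have density

$$
L\,D_{\mathbf x}(t)\,\xi(t)\prod_{i=1}^n\xi(t-x_i)
$$

at $(t-x_n,\ldots,t-x_1,t)$. Here $L>0$ is a product of values of $\lambda$, and so is a function of the record. The factor $D_{\mathbf x}(t)\in[0,1]$ is the product of the survival probabilities.

Put $D(t)=\exp\{-\int_0^t\lambda(y;Z_{k-1})\xi(y)dy\}$. For $t\le\tau$, (B1) gives $|D_{\mathbf x}(t)-D(t)|\le C\int_{t-x_n}^t\xi$.

Let $\psi(t,s)$ be Borel, bounded by one in absolute value, and zero unless $1/\tau\le t\le\tau$. Let $2\epsilon<1/\tau$. Apply (S.1) with $j=k+n$ to the test function

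$$
\epsilon^{-n}L^{-1}\psi\{t,S(t)\}\prod_{i=1}^n I\{(i-1)\epsilon<x_i<i\epsilon\},
$$

which is integrable by (B2) and Hölder's inequality. It follows that

$$
E\int\psi\{t,S(t)\}\,D_{\mathbf x}(t)\,\xi(t)\prod_{i=1}^n\xi(t-x_i)\,[Y(t)-r\{S(t),x_1\}]\,dt
$$

averages to zero over this box of values of $\mathbf x$.

Translation is continuous in $L^3$. Together with dominated convergence, this shows that $D_{\mathbf x}(t)\xi(t)\prod_i\xi(t-x_i)\to D(t)\xi(t)^{n+1}$ in $L^1(dP\,dt)$ on $[1/\tau,\tau]$, uniformly over the box, as $\epsilon\to0$. Hence, uniformly in $\psi$,

$$
E\int\psi\{t,S(t)\}\,D(t)\,\xi(t)^{n+1}[Y(t)-r_\epsilon\{S(t)\}]\,dt\to0 .
$$

Given $U$, the gap $X_k$ has density $\lambda(t;Z_{k-1})D(t)\xi(t)$, and $\lambda(\cdot;Z_{k-1})$ is bounded on $(0,\tau]$. Write $\mathcal G_k=\sigma(H_{k-1},X_k,S_k)$, $\xi_k=\xi(T_k)$ and $Y_k=Y(T_k)$. Since $\tau$ is arbitrary, we obtain

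$$
E(\xi_k^nY_k\mid\mathcal G_k)-r_\epsilon(S_k)\,E(\xi_k^n\mid\mathcal G_k)\to0\quad\text{in probability},\qquad n=1,2 .
$$

This holds conditionally on almost every $H_{k-1}$, and hence unconditionally. Also, $\xi_k>0$ and $E(\xi_k^2\mid\mathcal G_k)<\infty$ almost surely.

By a diagonal argument, choose $\epsilon_i\to0$ along which the convergence is almost sure for all $k$, and set $r_0=\limsup_i r_{\epsilon_i}$. Then, for every $k\ge1$,

$$
\frac{E(\xi_kY_k\mid\mathcal G_k)}{E(\xi_k\mid\mathcal G_k)}
=\frac{E(\xi_k^2Y_k\mid\mathcal G_k)}{E(\xi_k^2\mid\mathcal G_k)}=r_0(S_k). \tag{S.2}
$$

**Step 3: the frailty is degenerate.** Let $h(y)=y/(1+y)$, with $h(\infty)=1$, and take

$$
\Phi(\Xi)=h\Big[\limsup_{l\to\infty}\ l\,\Xi\{(0,1/l]\times\mathbb S\}\Big].
$$

Given $(U,H_{k-1})$, the time $T_k$ has a density. Lebesgue's differentiation theorem therefore gives $Y_k=h(\xi_k)$ on $\{A_{k-1}=a\}$.

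On that event, the first equality in (S.2) says that $\xi_k$ and $h(\xi_k)$ are uncorrelated under the conditional law weighted by $\xi_k$. Since $h$ is strictly increasing and $\xi_k>0$, the variable $\xi_k$ is conditionally constant. The second equality identifies it as $h^{-1}\{r_0(S_k)\}$.

Doing this for each $a$ defines $g>0$ with $\xi_k=g(S_k,A_{k-1})$. By (2.1), in the original time scale,

$$
0=P\{\xi_k\ne g(S_k,A_{k-1})\}=E\int_{T_{k-1}}^{T_k}I[\xi(t)\ne g\{S(t),A_{k-1}\}]\,\xi(t)\,\lambda(t-T_{k-1};Z_{k-1})\,dt .
$$

This proves (ii).

Now $\xi_k$ is $\mathcal G_k$-measurable and cancels from (S.2). Thus $E(Y_k\mid\mathcal G_k)=r_0(S_k)$ for every $\Phi$ and $a$. Since $A_k$ is independent of $U$ given $\mathcal G_k$, the mean $E\{\Phi(\Xi_k)\mid H_k\}$ is a function of $(S_k,A_k)$ that does not depend on $k$. By (F2), property (P) follows. ∎

*Proof of Corollary 1.* The equality $\xi(T_k)=g(S_k,A_{k-1})$ holds under $\pi$ by absolute continuity. By (2.1), the $k$th summand then has mean $E^\pi\int_{T_{k-1}}^{T_k}\gamma^tR(t)I\{\xi(t)>0\}dt$. The same identity for $|R|$ justifies summing over $k$. ∎

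### S3. Proof of Theorem 2

We show that the order can be reduced from $m$ to $m-1$. Fix a continuous function $\phi:[0,\infty)\to[0,1]$, and put

$$
W_j=(X_{j+1},\ldots,X_{j+m-1}),\qquad Y_j=\phi(X_{j+m}),\qquad r(x,w)=\int\phi\,d\mathcal P_m(\cdot\mid x,w),
$$

where $W_j$ is empty if $m=1$. By hypothesis,

$$
E(Y_j\mid X_1,\ldots,X_j,W_j)=r(X_j,W_j),\qquad j\ge2. \tag{S.3}
$$

Write $(T,W,Y)=(T_1,W_1,Y_1)$. Let $\Lambda^t$ be the restriction of $\Lambda$ to $(0,t]$, with $\Lambda^t=0$ for $t\le0$.

**Step 1: from the observed past to the latent past.** Given $\Lambda$, the first $j+1$ points have law $e^{-\Lambda(0,t_{j+1}]}\prod_{i=1}^{j+1}\Lambda(dt_i)$ on $t_1<\cdots<t_{j+1}$. Hence the law of $(T_1,\ldots,T_{j+1},W_{j+1},Y_{j+1})$ is obtained by drawing $(T,W,Y)$ and integrating $t_1<\cdots<t_j<T$ against $\Lambda(dt_1)\cdots\Lambda(dt_j)$.

Let $0\le f\le1/2$ and let $\psi$ be bounded and Borel. Apply (S.3) at index $j+1$ to the test function $\psi(T_j,T_{j+1},W_{j+1})\prod_{i<j}\{-f(T_i)\}$, and sum over $j\ge1$. This gives

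$$
E\int_0^T e^{-\int f\,d\Lambda^t}\,\psi(t,T,W)\{Y-r(T-t,W)\}\,\Lambda(dt)=0 .
$$

The summation is justified because $\Lambda(0,T]$ is standard exponential, so that $E\int_0^Te^{\Lambda(0,t]/2}\Lambda(dt)=2$. By (F1) and a monotone class argument,

$$
E\int_0^T\chi(t,\Lambda^t,T,W)\{Y-r(T-t,W)\}\,\Lambda(dt)=0 \tag{S.4}
$$

for every bounded Borel function $\chi$.

**Step 2: a maximal inequality.** Define

$$
M=E(Y\mid\Lambda^T,T,W),\qquad M_\epsilon=E(Y\mid\Lambda^{T-\epsilon},T,W).
$$

We may replace $Y$ by $M$ in (S.4). Since $\Lambda$ has no atoms, martingale convergence gives $M_\epsilon\to M$ in $L^1$ as $\epsilon\downarrow0$.

For $\delta,\theta>0$, let $B$ be the set of $t>0$ in $(T-\epsilon,T)$ with $|M_\epsilon-r(T-t,W)|>\delta$. Take

$$
\chi=\theta\,I(t\in B)\,e^{-\theta\Lambda(B\cap(0,t])}\operatorname{sign}\{M_\epsilon-r(T-t,W)\}.
$$

This is a bounded function of $(t,\Lambda^t,T,W)$, and $\int|\chi|\,d\Lambda=1-e^{-\theta\Lambda(B)}\le1$. Therefore (S.4) gives

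$$
\delta\,E\{1-e^{-\theta\Lambda(B)}\}\le E\Big\{(M_\epsilon-M)\int\chi\,d\Lambda\Big\}\le E|M_\epsilon-M| .
$$

Letting $\theta\to\infty$ yields $P\{\Lambda(B)>0\}\le E|M_\epsilon-M|/\delta$. Consequently,

$$
\Lambda\text{-}\operatorname*{ess\,sup}_{T-\epsilon<t<T}\,|r(T-t,W)-M|\to0\qquad(\epsilon\downarrow0) \tag{S.5}
$$

in probability. The left side is monotone in $\epsilon$, so the convergence is almost sure.

**Step 3: the limit is a function of $W$.** In case (a), write $\Lambda(dt)=\xi(t)dt$. Almost surely, $T$ is a Lebesgue density point of $\{\xi>0\}$. On that set, $\Lambda$ and Lebesgue measure have the same null sets. Since $r$ is bounded, (S.5) gives

$$
M=r_0(W),\qquad r_0(w)=\limsup_{l\to\infty}\ l\int_0^{1/l}r(x,w)\,dx .
$$

In case (b), note that $\Lambda(T-\epsilon,T)>0$ for all $\epsilon>0$ almost surely, because only countably many points of the support are isolated from the left. Thus (S.5) gives $M=r(0,W)=r_0(W)$.

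In both cases, $E(Y_1\mid X_1,W_1)=r_0(W_1)$. Given $X_1,\ldots,X_{j-1}$, the visits after $T_{j-1}$ again form a Cox process that satisfies the hypotheses with the same kernel. Hence

$$
E(Y_j\mid X_1,\ldots,X_j,W_j)=r_0(W_j),\qquad j\ge1 .
$$

By (F2), the hypothesis of the theorem holds with $m-1$ in place of $m$. In case (b), the new kernel is $\mathcal P_m(\cdot\mid0,w)$, which is again weakly continuous. After $m$ steps, the law of $X_{k+1}$ given $X_1,\ldots,X_k$ is one fixed distribution for all $k\ge1$. ∎

### S4. Proof of Theorem 3

A hat denotes the Laplace transform, and $I_2$ denotes the identity matrix. Given $\Lambda$, *visits with dead time* $d\ge0$ are obtained from a Poisson process with mean measure $\Lambda$. A point is retained if it falls more than $d$ after the previous visit, starting from $T_0=0$.

**Lemma S1.** *Let $u$ be a real symmetric $2\times2$ matrix function on $(0,\infty)$ whose transform converges absolutely for $\theta>\theta_0$. Put $F(x)=u(x)I(x>d)$, and suppose the following.*

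1. *For $x>d$, $F(x)=v(x)v(x)^\top$, where $v$ is continuous, has positive entries, and does not have constant direction.*
2. *For some $\kappa>\theta_0$, the largest eigenvalue of $\hat F(\kappa)$ is one. Let $\mathbf e$ be its positive unit eigenvector.*
3. *For $\theta>\theta_0$, the matrix $\Psi=\hat u^{-1}(I_2-\hat F)$ exists and its entries have completely monotone derivatives. Its off-diagonal entries are nonpositive, and its diagonal entries tend to infinity with $\theta$.*

*Then there is a random measure $\Lambda$ as in Section 3.3 for which the visits with dead time $d$ have stationary, dependent Markov gaps with a finite exponential moment. Their transition density is*

$$
p(y\mid x)=e^{-\kappa y}\,v(x)^\top v(y)\,\frac{v(y)^\top\mathbf e}{v(x)^\top\mathbf e},\qquad x,y>d. \tag{S.6}
$$

*If $\Psi(\theta)/\theta\to I_2$, then $\Lambda$ has a density with values in $\{0,1\}$.*

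*Proof.* Let $\Delta=\operatorname{diag}(\mathbf e)$, and define

$$
u_*(x)=e^{-\kappa x}\Delta^{-1}u(x)\Delta,\qquad F_*=u_*I(x>d),\qquad\Psi_*(\theta)=\Delta^{-1}\Psi(\theta+\kappa)\Delta .
$$

The rows of $\Psi_*(0)$ sum to zero, and each $\psi_{ij}=\Psi_{*ij}-\Psi_{*ij}(0)$ is a Bernstein function vanishing at zero. For $i\ne j$, the function $\psi_{ij}$ is bounded by $q_{ij}=-\Psi_{*ij}(0)$. Thus $-\Psi_{*ij}=q_{ij}\hat G_{ij}$ for a probability measure $G_{ij}$ on $[0,\infty)$.

Let $(J_\ell)_{\ell\ge0}$ be a two-state chain with rates $q_{ij}$. Let $B_\ell$ start at zero and evolve as a subordinator with exponent $\psi_{ii}$ while $J_\ell=i$. At each transition from $i$ to $j$, add an independent jump with law $G_{ij}$. Then

$$
E_i(e^{-\theta B_\ell};J_\ell=j)=\{e^{-\ell\Psi_*(\theta)}\}_{ij}.
$$

The exponents $\psi_{ii}$ are unbounded, so $B$ increases strictly to infinity. Let $\Lambda$ be the image of Lebesgue measure under $B$. It has the properties required in Section 3.3. If $\Psi(\theta)/\theta\to I_2$, then $B$ has unit drift, and $\Lambda$ is Lebesgue measure restricted to the range of $B$.

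The Poisson points are the images under $B$ of an independent unit-rate Poisson process. Let $\zeta$ be the preimage of the first retained point. Let $Q$ be the matrix of expected occupation measures of $(B,J)$, and let $u^\circ$ be the corresponding matrix before $\zeta$.

The time $\zeta$ has hazard $I(B_\ell>d)$, so $(B_\zeta,J_\zeta)$ has matrix law $F^\circ=u^\circ I(x>d)$. The strong Markov property gives $Q=u^\circ+F^\circ*Q$. Since $\hat Q=\Psi_*^{-1}$ for $\theta>0$, we also have $Q=u_*+F_**Q$.

The difference $\delta=u^\circ-u_*$ therefore vanishes on $[0,d]$, and then satisfies $\hat\delta(I_2+\hat Q)=0$. As $\hat Q(\theta)\to0$ for $\theta\to\infty$, we conclude that $\delta=0$. Hence $F^\circ=F_*$.

Take $P(J_0=i)=\mathbf e_i^2$. The first $n$ gaps have density

$$
e^{-\kappa\sum_ix_i}\,\{\mathbf e^\top v(x_1)\}\prod_{i<n}\{v(x_i)^\top v(x_{i+1})\}\,\{v(x_n)^\top\mathbf e\}.
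$$

They form a stationary Markov chain with transition density (S.6), and have an exponential moment because $\kappa>\theta_0$. The vectors $v(y)$ span $\mathbb R^2$. Thus (S.6) could be free of $x$ only if $v(x)/\{v(x)^\top\mathbf e\}$ were constant, which condition 1 excludes. ∎

**Proof of (a).** Define

$$
w_\pm(\tau)=\frac{(1+e^{2\tau})^{\pm\sin\tau}}{\cosh\tau},\qquad w=(w_+,w_-)^\top,\qquad
N(\tau)=\begin{pmatrix}3&-2\\-2&3\end{pmatrix}+\int_{-\infty}^\tau ww^\top .
$$

For real $\tau$, we have $N(\tau)\succeq I_2$, and the off-diagonal entry is $\tanh\tau-1<0$. Hence $N^{-1}$ has positive entries and norm at most one. Both diagonal entries of $N$ diverge as $\tau\to\infty$, because $w_\pm^2\ge1$ when $\tau\ge0$ and $\pm\sin\tau\ge1/2$. Thus $N^{-1}\to0$.

On $|\operatorname{Im}\tau|\le1/4$, the functions $w_\pm$, $1/w_\pm$, $N$, $N'$ and $N''$ are analytic and bounded by $Ce^{C|\tau|}$.

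For small $\epsilon>0$ and $|\operatorname{Im}z|\le\pi$, put

$$
\tau(z)=\epsilon\operatorname{arsinh}(\epsilon z),\qquad n(z)=N\{\tau(z)\},\qquad\ell=\operatorname{Re}z,\qquad\rho=\rho(\ell)=(1+\epsilon^2\ell^2)^{1/2}.
$$

Write $O_*(a)$ for a quantity bounded by $C\rho^{C\epsilon}a$, where $C$ is independent of $z$ and of small $\epsilon$. We have $|\tau'|\le C\epsilon^2/\rho$, $|\tau''|\le C\epsilon^3/\rho^2$ and $e^{C|\tau|}=O_*(1)$. Therefore

$$
n=O_*(1),\qquad n'=O_*(\epsilon^2/\rho),\qquad n''=O_*(\epsilon^3/\rho^2).
$$

On the real axis, every entry of $n'=\tau'ww^\top$ satisfies

$$
n'_{ij}(\ell)\ge C^{-1}\epsilon^2\rho^{-1-C\epsilon}. \tag{S.7}
$$

For small $\epsilon$, $\|n(z)-n(\ell)\|\le1/2$. Hence $\mu=n^{-1}$ is analytic on the strip, with $\|\mu\|\le2$, $\mu'=O_*(\epsilon^2/\rho)$ and $\mu''=O_*(\epsilon^3/\rho^2)$. Define

$$
u_0(x)=\frac{d}{dx}\,\mu(-\log x)=x^{-1}\tau'\,(\mu w)(\mu w)^\top ,
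$$

where $\tau'$ and $\mu$ are evaluated at $-\log x$, and $w$ at $\tau(-\log x)$. This matrix is integrable, real-analytic, entrywise positive and of rank one.

Let $G$ be minus the logarithm of a standard exponential variable. Integration by parts gives

$$
\hat u_0(\theta)=h(\log\theta),\qquad h(z)=E\,\mu(z+G).
$$

For real $z$, the matrix $h(z)$ is positive definite with positive entries, and it tends to zero as $z\to\infty$. So $h^{-1}$ has negative off-diagonal entries and diverging diagonal entries. Nonsingularity of $h$ also shows that $\mu w$ does not have constant direction.

It remains to verify complete monotonicity. All moments of $G$ are finite, and $\rho(\ell+y)/\rho(\ell)$ lies between $(1+|y|)^{-1}$ and $1+|y|$. Integrating the bounds on $\mu'$ and $\mu''$ from $\ell$ to $z+G$ gives

$$
h(z)=\mu(\ell)+O_*(\epsilon^2/\rho),\qquad h'(z)=\mu'(\ell)+O_*(\epsilon^3/\rho^2).
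$$

For small $\epsilon$, it follows that $h$ is invertible on the strip, with $h^{-1}(z)=n(\ell)+O_*(\epsilon^2/\rho)$. Hence

$$
(h^{-1})'(z)=-h^{-1}h'h^{-1}=n'(\ell)+O_*(\epsilon^3/\rho^2).
$$

By (S.7), the error relative to any entry of $n'(\ell)$ is at most $C\epsilon\rho^{C\epsilon-1}$. Fix $\epsilon$ so small that this is less than one for all $\ell$. Every entry of $(h^{-1})'$ then has positive real part on the strip. Integrating vertically shows that every entry of $h^{-1}(z)$ has positive imaginary part for $0<\operatorname{Im}z<\pi$.

We now use Theorem 6.2 of Schilling et al. (2012). It states that a nonnegative function on $(0,\infty)$ with a finite limit at zero is a complete Bernstein function if it extends analytically to $\mathbb C\setminus(-\infty,0]$ and preserves the upper half-plane. Such a function has a completely monotone derivative.

Each entry of $h^{-1}(\log\theta)$ is increasing on $(0,\infty)$ and tends to the corresponding entry of $N(-\infty)$ as $\theta\downarrow0$. After this limit is subtracted, the cited theorem applies.

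Finally, choose $c>0$ so that $c\,\hat u_0(1)$ has largest eigenvalue one. Lemma S1 applies with $d=0$, $u=cu_0$, $\theta_0=0$, $\kappa=1$ and $\Psi(\theta)=c^{-1}h^{-1}(\log\theta)-I_2$. The density (S.6) is positive and real-analytic. ∎

**Proof of (b).** Let $\alpha\not\equiv0$ be smooth, with compact support in $(1,2)$ and $\int\alpha=0$. In the orthonormal basis $\mathbf e_\pm=(1,\pm1)^\top/\sqrt2$, define

$$
u(x)=\begin{pmatrix}\cosh Kx&\eta\alpha(x)\\ \eta\alpha(x)&(1-x)_+^2+\eta^2\alpha(x)^2/\cosh Kx\end{pmatrix},
$$

where $K>0$ and a small $\eta>0$ are chosen below. Take $d=1$ and $\theta_0=K$. For $x>1$, we have $u=vv^\top$ with

$$
v=(\cosh Kx)^{1/2}\mathbf e_++\eta\alpha(x)(\cosh Kx)^{-1/2}\mathbf e_- .
$$

Thus condition 1 of Lemma S1 holds for small $\eta$. Condition 2 holds because the largest eigenvalue of $\hat F(\theta)$ passes continuously from infinity to zero on $(K,\infty)$.

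For condition 3, we use a consequence of Fourier inversion. A function analytic on the closed right half-plane, and bounded there by $c(1+|\theta|)^{-2}$, is the Laplace transform of a function bounded by $c$.

First let $\eta=0$. Then $\Psi=\Psi^0$ is diagonal in the basis $\mathbf e_\pm$. Its first entry is

$$
\theta-K^2/\theta-e^{-\theta}\{\cosh K+(K\sinh K)/\theta\}=\theta-\hat\nu_+(\theta),
$$

where the measure $\nu_+$ dominates $K^2$ times Lebesgue measure.

Its second entry is $1/a(\theta)$, where $a(\theta)=\int_0^1e^{-\theta x}(1-x)^2dx$. The function $a$ has no zero with $\operatorname{Re}\theta\ge0$. Indeed, $a(0)=1/3$, and $1-\theta a(\theta)$ is the transform of the probability density $2(1-x)_+$, which has modulus below one for $\theta\ne0$. On this half-plane, direct expansion gives

$$
1/a(\theta)=\theta+2+\frac{2(1+e^{-\theta})}{\theta+1}+O\{(1+|\theta|)^{-2}\}.
$$

Hence $1/a=\theta+2-\hat\nu_-$ for a function $\nu_-$ bounded by an absolute constant $C_0$. Choose $K^2=C_0+2$. In the standard basis,

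$$
\Psi^0(\theta)=\theta I_2+\begin{pmatrix}1&-1\\-1&1\end{pmatrix}-\hat\nu(\theta), \tag{S.8}
$$

where each entry $(\nu_+\pm\nu_-)/2$ of $\nu$ dominates Lebesgue measure.

Now let $\eta>0$, and return to the basis $\mathbf e_\pm$. Write $\hat u=V^{-1}+\eta\Gamma$, where $V=\operatorname{diag}\{\theta-K^2/\theta,\ 1/a(\theta)\}$. The first diagonal entry of $\Gamma$ is zero, and its off-diagonal entries equal $\hat\alpha$, which vanishes at the origin. Therefore $V\Gamma$ and $V\Gamma V$ are analytic on the closed right half-plane. Since $\alpha$ is smooth and compactly supported, they decay there faster than any power, uniformly in $\eta\le1$.

The function $q=uI(x\le1)$ does not depend on $\eta$, and $\Psi=\hat u^{-1}(I_2+\hat q)-I_2$. For small $\eta$, it follows that

$$
\Psi-\Psi^0=-\eta\,(I_2+\eta V\Gamma)^{-1}V\Gamma V\,(I_2+\hat q).
$$

The right side is analytic and $O\{\eta(1+|\theta|)^{-2}\}$ on the closed right half-plane. For small $\eta$, it is thus the transform of a real matrix function whose entries in the standard basis are bounded by one.

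So $\Psi$ also has the form (S.8), with a nonnegative matrix measure in place of $\nu$. This verifies condition 3 and shows that $\Psi(\theta)/\theta\to I_2$. Lemma S1 now gives the required zero–one frailty. ∎
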